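# Which priors make Bayesian adaptive smoothing splines spatially adaptive?

Claude

*Autonomous unpublished manuscript*

**Abstract** A Bayesian adaptive smoothing spline lets the logarithm of its local smoothing parameter follow a Gaussian random walk with precision η. We ask when its posterior matches the best free-knot piecewise polynomial fit, in squared error, on all subintervals at once. We consider equally spaced data, Gaussian errors of unknown variance, and polynomially bounded signals whose overall complexity is small compared with the sample size n. With a Cauchy prior on the logarithm of the global smoothing parameter, we prove such a local oracle inequality. Its price is log²n for fixed η, and the optimal log n for η of order 1/log n. Subject to a lower-tail condition, a fixed hyperprior on η gives adaptation up to factors $n^{o(1)}$ if and only if its upper tail is eventually below $\exp(-t^\alpha)$ for every α. Gamma, inverse gamma and lognormal hyperpriors therefore fail by a power of n. So does the prior of Yue, Speckman and Sun with nonrandom, polynomially scaled constants. We also show that, for any proper prior on the local smoothing parameters that is independent of the error variance, prior mass alone bounds the global posterior error and degrees of freedom.

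**Keywords** Hyperprior · Intrinsic Gaussian Markov random field · Local oracle inequality · Posterior contraction · Spatial adaptation

## 1 Introduction

A smoothing spline with one smoothing parameter cannot serve both the flat and the sharp parts of a curve. A popular remedy lets the parameter vary with location and smooths its logarithm at a second level (Ruppert and Carroll 2000; Lang et al. 2002; Baladandayuthapani et al. 2005). Yue et al. (2012) studied the version whose second level is a Gaussian random walk, the Bayesian adaptive smoothing spline (BASS). They found weakly informative hyperpriors that give a proper posterior, and illustrated the resulting fits by simulation. Propriety, however, does not tell us whether the posterior smooths each part of the curve by the right amount. This is not obvious, since the second level has a single smoothing parameter of its own, the precision η of the walk.

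We show that the answer is decided by the upper tail of the hyperprior on η. If η is kept bounded and the global smoothing parameter has a log-Cauchy prior, the posterior matches a free-knot oracle on every interval, up to logarithms (Theorem 2). The signal is only required to be polynomially bounded and not to resemble noise globally. If the hyperprior lets the data make η large, a faint homogeneous component of the signal will do so, and the posterior then erases steps that two sample means would estimate consistently (Theorem 3). Under a lower-tail condition, these results combine into a necessary and sufficient condition (Theorem 4). Both rest on a bound for general local variance priors (Theorem 1), which uses the flat prior on polynomials and the Jeffreys prior on the error variance.

Earlier theory for these smoothers concerns simpler versions. Wang et al. (2013) analyzed splines with a given penalty function. Serra and Krivobokova (2017) and Bach and Klein (2026) treated empirical and full Bayes splines with one smoothing parameter. For random knots, Belitser and Serra (2014) obtained global rates. The closest Bayesian work is that of Ročková and Rousseau (2021). They proved locally adaptive rates over local Hölder classes for spike-and-slab, tree and partition priors, and showed that several hierarchical Gaussian priors do not adapt locally. Their supremum loss is stronger than ours. Their positive results concern priors that select coefficients or cells explicitly, whereas BASS has no such mechanism. We know of no earlier local adaptation theorem for it.

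Our benchmark is the oracle of Donoho and Johnstone (1994), imposed on all intervals at once. This formulation is due to Chatterjee and Goswami (2022), who attained it by online aggregation, and is related to the neighborhood risks of Cai and Low (2005). Our global argument follows the testing approach of Ghosal et al. (2000), but needs no sieve or entropy assumption on the prior. Prior mass alone is known to suffice for tempered posteriors (Zhang 2006), though not in general for ordinary ones (Barron et al. 1999). We also borrow adaptive partitions from Birman and Solomyak (1967), cyclic shifts from Spitzer (1956), and the idea of local modification at bounded cost from percolation theory (Newman and Schulman 1981).

Section 2 gives the model and the global bound. Section 3 contains the results on spatial adaptivity, and Sect. 4 discusses them. All proofs are in the Appendix.

## 2 Bayesian adaptive smoothing splines

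### 2.1 Local variances on a lattice

Consider the model

$$y_i=z_i+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N(0,\sigma^2),\qquad i\in[n]=\{1,\dots,n\}.\tag{1}$$

The true values of $z$ and $\sigma$ are $f$ and $\sigma_0$, with $\sigma_0$ fixed, and $E_f$ denotes expectation under them. Fix $p\ge1$, let $\nabla^p$ be the $p$th backward difference, and put $m=n-p$. Given local variances $v_k\ge0$, the prior on $z$ is flat on polynomials of degree less than $p$, and

$$(\nabla^pz_k\mid\sigma,v)\overset{ind}{\sim}N(0,\sigma^2v_k),\quad k=p+1,\dots,n,\qquad[\sigma]\propto1/\sigma.\tag{2}$$

Let $\pi(\cdot\mid\sigma)$ be the proper prior of $v$ and any further hyperparameters, and let $\Pi(\cdot\mid y)$ be the posterior.

Write $\sigma^2K(v)$ for the prior covariance of $z$ after polynomials are projected out, and set $\Lambda(v)=\log\det(I+K(v))$. Given $v$, the equivalent degrees of freedom of the smoother are $p+\operatorname{tr}K(I+K)^{-1}\le p+\Lambda(v)$.

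### 2.2 Random walk priors

BASS with a first order walk takes

$$v_k=e^{u_k},\qquad u_k=-\log\xi_1-\gamma_k,\qquad \gamma_k-\gamma_{k-1}\overset{iid}{\sim}N(0,1/\eta),\qquad\sum_k\gamma_k=0.\tag{3}$$

Here $\xi_1$ is the global smoothing parameter, and $\eta=\infty$ gives the ordinary spline. We consider two ways to complete the hierarchy.

*Prior I.* The variable $\log\xi_1$ is standard Cauchy and $\eta$ has distribution $H$. They are independent of each other and of $\sigma$.

*Prior II* (Yue et al. 2012). Set $\eta=\xi_1\xi_2/\sigma^2$, where $\xi_1$ has density $c_0/(c_0+\xi_1)^2$ and $\xi_2$ is independently inverse gamma with shape $a_0$ and scale $b_0$. We fix $a_0$, and allow any nonrandom $b_0,c_0\in[n^{-A},n^A]$.

Throughout, $A\ge1$ is an arbitrary fixed number. Constants $c,C>0$ depend only on $p$ and $A$, and for Prior II also on $a_0$ and $\sigma_0$.

### 2.3 Concentration of the posterior for general local variances

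Prior mass near $f$ is measured by $R(f)=\sup_{\sigma_0/2\le\sigma\le2\sigma_0}R_\sigma(f)$, where, with $0/0=0$,

$$R_\sigma(f)=-\log\int\exp\Big\{-\frac{\Lambda(v)}2-\frac1{2\sigma^2}\min_g\Big[\|f-g\|^2+\sum_k\frac{(\nabla^pg_k)^2}{v_k}\Big]\Big\}\pi(dv\mid\sigma).\tag{4}$$

Norms are Euclidean and are not divided by $n$.

**Theorem 1** *In model (1)–(2), let $\pi$ be any proper prior that does not depend on $\sigma$, or let it be Prior II. There are $c,C>0$ such that, if $\max_i|f_i|\le n\sigma_0$ and $R(f)+\log n\le r\le cn$, each of the following events has expected posterior probability at most $Ce^{-r}$:*

(a) $\|z-f\|^2/\sigma_0^2+\Lambda(v)>Cr$;

(b) *any given hyperparameter event $\mathcal E$ with $\pi(\mathcal E\mid\sigma)\le e^{-Cr}$ for all $\sigma\in[\sigma_0/2,2\sigma_0]$;*

(c) $\sigma\notin S=[\sigma_0(1+\kappa)^{-1/2},2\sigma_0]$, *where $\kappa\in(0,1)$ is the constant of Lemma 3.*

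Appendix A.1 contains the proof. The prior may put almost all its mass on fits that interpolate the data, and the posterior degrees of freedom are still of order at most $r$. The theorem does not require (3). It also covers horseshoe and dynamic shrinkage priors on differences (Faulkner and Minin 2018; Kowal et al. 2019), when their variances are scaled by $\sigma^2$.

## 3 Spatial adaptivity

### 3.1 A local oracle inequality

For an interval $J\subset[n]$, let $\|x\|_J^2=\sum_{i\in J}x_i^2$. For $g\in\mathbb R^J$, let $N(g)$ be the least number of intervals partitioning $J$ on each of which $g$ is a polynomial of degree less than $p$. Define

$$O_J(f,\ell)=\min_g\big\{\|f-g\|_J^2/\sigma_0^2+\ell\,N(g)\big\}.\tag{5}$$

Up to a factor $p$, $\sigma_0^2O_J(f,1)$ is the risk on $J$ of piecewise polynomial least squares with the best knots for $f$ and $J$.

**Theorem 2** *Use Prior I, where $H$ may depend on $n$ and $H([n^{-A},\bar\eta])\ge1-e^{-n}$. Put $\ell=\log n+\bar\eta\log^2n$. There are $c,C>0$ such that, if $\max_i|f_i|\le n\sigma_0$ and $O_{[n]}(f,\ell)\le cn$, then*

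$$E_f\,\Pi\big(\|z-f\|_J^2>C\sigma_0^2\,O_J(f,\ell)\text{ for some interval }J\;\big|\;y\big)\le Cn^{-5}.\tag{6}$$

*With probability at least $1-C/n$, the posterior mean satisfies the same error bound on all intervals.*

We prove this in Appendix A.2. The condition on $O_{[n]}$ separates signal from noise. When $\ell=o(n)$, it holds eventually for $f_i=F(i/n)$ with any Riemann integrable $F$. Apart from the two global conditions, the bound on $J$ does not involve the behavior of $f$ elsewhere.

Standard piecewise Taylor approximations turn (6) into the following bounds on average squared error, all valid at once.

- On an interval $J$ where $f$ has $N$ polynomial pieces, the bound is $O(N\ell/|J|)$. The pieces may be arbitrarily short.
- Where $F$ is Hölder of order $s\le p$, it is $O((\ell/n)^{2s/(2s+1)})$ on every window of width at least $(\ell/n)^{1/(2s+1)}$.
- On a fixed subinterval where $F^{(j-1)}$ has bounded variation, $1\le j\le p$, it is $O((\ell/n)^{2j/(2j+1)})$.

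*Remark 1* The choice $\eta=1/\log n$ gives $\ell=2\log n$. No procedure satisfies (6) with $\ell=o(\log n)$. Indeed, (6) for one-point intervals would then distinguish $f=0$ from a spike of height $\sigma_0(\frac12\log n)^{1/2}$ at a uniformly random site. The chi-square divergence between these two hypotheses is at most $n^{-1/2}$.

*Remark 2* The reason a Gaussian walk can act like a free-knot prior is its range, which is of order $\sqrt n$ for fixed $\eta$. Log variances below $-C\log n$ have no effect on the fit. The walk can stay below this level and rise at prescribed sites, at a cost of order $\ell$ per site in log probability. The Cauchy prior lets the mean of $u$ lie as low as this requires.

### 3.2 Weakly informative hyperpriors

The next result applies whenever the hyperprior leaves even an exponentially small chance of an almost constant smoothing parameter.

**Theorem 3** *Assume (1)–(3), with either Prior II or a proper prior on $(\xi_1,\eta)$ that does not depend on $\sigma$. Along a sequence of sample sizes, let $h\to\infty$ be integers with $h\le\sqrt n$. Suppose that*

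$$\pi\big(\eta\ge h,\ |\log\xi_1-t|\le\tfrac12\mid\sigma\big)\ge e^{-2n/h}\tag{7}$$

*for all $\sigma\in[\sigma_0/2,2\sigma_0]$ and $t\in[\frac32\log h,\,2p\log h]$. Then there are signals with $\max_i|f_i|\le2\sigma_0$ and $\|f\|^2\le C\sigma_0^2n/h$, and disjoint intervals $J_1,\dots,J_B$, $B\ge1$, of length $w=2\lfloor h^{1/13}\rfloor$, such that $O_{J_j}(f,1)\le3$ for every $j$, but*

$$E_f\,\Pi\big(\|z-f\|_{J_j}^2\ge c\,\sigma_0^2w\text{ for at least half of the }j\;\big|\;y\big)\to1.$$

*Prior II satisfies (7) with $h=\lfloor\sqrt n\rfloor$ for all large $n$.*

The signal constructed in Appendix A.3 is a faint sine wave of period $h$, plus a step of height $\sigma_0$ in each $J_j$. Two sample means would estimate $f$ on $J_j$ with average squared error $O(1/w)$. On at least half of these windows, the average squared error of a posterior draw does not tend to zero.

### 3.3 Choice of hyperprior for η

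Call a prior *spatially adaptive* if, for every $\delta\in(0,1)$,

$$\sup_fE_f\,\Pi\big(\|z-f\|_J^2>n^\delta\sigma_0^2\,O_J(f,1)\text{ for some interval }J\;\big|\;y\big)\to0,$$

where the supremum is over $f$ with $\max_i|f_i|\le n\sigma_0$ and $O_{[n]}(f,1)\le n^{1-\delta}$. Failure thus means losing a power of $n$.

**Theorem 4** *Use Prior I with $H$ not depending on $n$. Suppose that $H((0,t))\le\exp(-t^{-a})$ for some $a>0$ and all small $t$. Then the prior is spatially adaptive if and only if*

$$\text{for every }\alpha>0,\qquad H([t,\infty))\le\exp(-t^\alpha)\quad\text{for all large }t.\tag{8}$$

*Condition (8) is necessary even without the lower-tail assumption. Prior II is not spatially adaptive.*

Appendix A.4 derives this from Theorems 2 and 3. Gamma, inverse gamma, Pareto, half-Cauchy, lognormal, half-normal and Weibull distributions all violate (8). Any distribution supported on a compact subset of $(0,\infty)$ gives adaptation, including a point mass.

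## 4 Summary and discussion

BASS can imitate a free-knot oracle on all intervals at once, but only if its second level is prevented from becoming very smooth. To secure propriety, Yue et al. (2012) kept the second-level precision away from zero. Spatial adaptivity imposes a restriction at the other end, and a stronger one than the usual weakly informative priors satisfy. The results suggest bounding $\eta$ on the lattice scale, and using a heavy-tailed prior for $\log\xi_1$.

Our loss is summed over intervals, and we do not claim optimal rates at single points. The local results assume equal spacing and a first order walk of full dimension. Theorem 3 is asymptotic, its exponent $1/13$ has not been optimized, and it does not cover a scale $b_0$ computed from the data.

## Appendix A. Proofs

We take $n$ large and $\sigma_0=1$. Rescaling the data changes only $b_0$, by a constant factor. We often use Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

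For an interval $I=\{a,\dots,b\}$, put $I^\circ=\{a+p,\dots,b\}$. Let $\mathcal P_I$ be the polynomials of degree less than $p$ on $I$, and $d_I(x)$ the distance from $x|_I$ to $\mathcal P_I$. Let $b_k(i)=\binom{i-k+p-1}{p-1}$ for $i\ge k$ and $b_k(i)=0$ otherwise. Then $\nabla^pb_k$ is the indicator of $k$. Hence $b_k|_I\in\mathcal P_I$ unless $k\in I^\circ$, in which case $\|b_k\|_I^2\le|I|^{2p-1}$.

For an interval $J$ with $|J|>p$, let $\zeta=\sum_{k\in J^\circ}\sqrt{v_k}\,\omega_kb_k$ on $J$, with independent standard normal $\omega_k$. Let $K_J(v)$ be the covariance of its projection on $\mathcal P_J^\perp$, and $\Lambda_J(v)=\log\det(I+K_J(v))$. For $I\subset J$, the residual of $\zeta|_I$ from $\mathcal P_I$ depends only on the $\omega_k$ with $k\in I^\circ$, and

$$d_I(\zeta)^2\le V(I)\sum_{k\in I^\circ}\omega_k^2,\qquad\operatorname{tr}K_I\le V(I),\qquad\text{where }V(I)=|I|^{2p-1}\sum_{k\in I^\circ}v_k.\tag{9}$$

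Let $\mu_{J,v}$ be the convolution of the law of $\zeta$ with $(2\pi)^{-p/2}$ times Lebesgue measure on $\mathcal P_J$. For $J=[n]$ this is the prior of $z/\sigma$, and we drop the subscript $J$. Put $Z_J(v;\mathcal B)=\int_{\mathcal B}e^{-\|y-z\|_J^2/2}\mu_{J,v}(dz)$ and $Z_J(v)=Z_J(v;\mathbb R^J)$. Gaussian integration gives

$$-2\log Z_J(v)=\Lambda_J(v)+\min_g\Big\{\|y-g\|_J^2+\sum_{k\in J^\circ}(\nabla^pg_k)^2/v_k\Big\}.\tag{10}$$

Five lemmas are needed.

**Lemma 1** *Let $|J|>p$.*

(a) *For disjoint subintervals $I_j$ of $J$, $\Lambda_J\ge\sum_j\Lambda_{I_j}$.*

(b) $\|K_J\|\ge c\max_{J^\circ}v_k$ *and* $\|K_J\|\ge c|J|^{2p}\min_{J^\circ}v_k$.

(c) *If $\max_{J^\circ} v_k\le s^{-2p}$, then $\Lambda_J\le C|J|/s$.*

*Proof* For (a), compress $K_J$ to $\bigoplus_j\mathcal P_{I_j}^\perp$. The result is block diagonal with blocks $K_{I_j}$.

The first part of (b) follows from $d_J(b_k)\ge2^{-p}$. For the second, Cauchy–Schwarz gives $\|K_J\|\ge|J|^{-1}d_J(\sum_kb_k)^2\min v_k$. The sum over $k\in J^\circ$ is a polynomial of degree $p$ with leading coefficient $1/p!$, so its squared distance from $\mathcal P_J$ is at least $c|J|^{2p+1}$.

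For (c), let $j\le|J|$ and cut $J$ into $j$ intervals of length at most $2|J|/j$. Projecting out the piecewise polynomials and using (9) shows that the eigenvalue of $K_J$ of rank $p(j-1)+1$ is at most $(2|J|/(js))^{2p}$. Thus $\Lambda_J\le p\sum_{j\ge1}\log\{1+(2|J|/(js))^{2p}\}\le C|J|/s$. □

**Lemma 2** *Starting from $J$, recursively split each interval $I$ with $V(I)>1$ into halves of sizes $\lfloor|I|/2\rfloor$ and $\lceil|I|/2\rceil$. The resulting tree has $D\le C_1(\Lambda_J(v)+\log n)$ leaves, where $C_1\ge1$ depends only on $p$.*

*Proof* Let $K'$ be the covariance of $\zeta$, and let $Y$ be $\zeta$ plus standard white noise. With $t_i=\operatorname{Var}(\zeta_i\mid Y_j,\,j<i)$, we have $\log\det(I+K')=\sum_i\log(1+t_i)$.

Suppose $I$ is split. Put $s=|I|$, and let $I^+$ be $I$ shifted to the right by $2s$. Let $\bar v=\sum_{I^\circ}v_k$ and $\psi=\sum_{I^\circ}v_kb_k/\bar v$. This is the value of $\zeta$ at a vector $\omega$ with $\|\omega\|^2=1/\bar v<s^{2p-1}$. For $i\in I^+\cap J$, we have $\psi_i\ge cs^{p-1}$ and $\sum_{j<i}\psi_j^2\le(3s)^{2p-1}$. Cauchy–Schwarz for the conditional precision matrix of $\omega$ gives

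$$t_i\ge\frac{\psi_i^2}{1/\bar v+\sum_{j<i}\psi_j^2}\ge\frac c{|I|}.$$

Intervals at depth $d$ are disjoint and have length $\lfloor2^{-d}|J|\rfloor$ or $\lceil2^{-d}|J|\rceil$. At each depth, therefore, a point lies in at most two sets $I^+$, and boundedly many $I^+$ leave $J$. Summing a geometric series over depths gives

$$D-1\le C\log n+\sum_{i\in J}\ \sum_{I\text{ split}:\,i\in I^+}\frac1{|I|}\le C\log n+C\sum_i\min(1,t_i).$$

The last sum is at most $2\log\det(I+K')$. By Fischer's inequality, $\log\det(I+K')\le\Lambda_J+p\log(1+\|K'\|)$. Lemma 1(b) gives $\|K'\|\le n^{2p}\max v_k\le Cn^{2p}\|K_J\|$, and the result follows. □

**Lemma 3** *There are $\kappa,\beta\in(0,1)$, depending only on $p$, with the following property. Let $f\in\mathbb R^J$, $x\ge1$, and $\varepsilon\sim N(0,s^2I)$ with $s^2\le1+\kappa$. There is an event $G$, determined by $\varepsilon/s$, $x$ and the span of $f$, such that $P(G^c)\le e^{-x}$ and, for every $v$,*

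$$E\Big[1_G\int e^{\langle\varepsilon,z-f\rangle-\|z-f\|^2/2}\,e^{\beta\|z-f\|^2+\beta\Lambda_J(v)}\mu_{J,v}(dz)\Big]\le Cne^x.\tag{11}$$

*Proof* Fix an integer $M\ge16C_1$. Given a bisection tree with $D$ leaves, cut each leaf $I$, by a fixed rule, into at most $M$ intervals of length at most $\lceil|I|/M\rceil$. Let $W$ be spanned by $f$ and the piecewise polynomials on this partition, so $\dim W\le2pMD$. Write $P_W$ for the orthogonal projection.

There are at most $4^D$ trees with $D$ leaves, and $P(\chi_d^2>t)\le2^{d/2}e^{-t/4}$. For a suitable $C_2$, the event

$$G=\{\|P_W\varepsilon\|^2/s^2\le C_2D+4x\text{ for all trees}\}$$

therefore has probability at least $1-e^{-x}$. Choose $\theta\le1/32$ with $8\theta C_2\le1/(16C_1)$, and put $\kappa=\beta=\theta/16$.

Now fix $v$ and take the tree of Lemma 2 for $\theta v$. Let $K_1$ and $K_2$ be the covariances of the projections of $\zeta$ on $W\ominus\mathcal P_J$ and $W^\perp$. A cell $I'$ of a leaf $I$ has $V(I')=0$ unless $|I'|\ge2$, in which case $|I'|\le2|I|/M$. Residuals on different cells are independent. Hence (9) and Fischer's inequality give

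$$\theta\|K_2\|\le1,\qquad\theta\operatorname{tr}K_2\le2D/M,\qquad\log\det(I+\theta K_1)\ge\Lambda_J(\theta v)-2D/M.\tag{12}$$

In particular,

$$E\exp(\theta\|P_{W^\perp}\zeta\|^2/4)=\det(I-\theta K_2/2)^{-1/2}\le e^{D/M}.\tag{13}$$

Bound $1_G$ by $\exp\{4\theta(2C_2D+8x-\|P_W\varepsilon\|^2)\}$ and integrate over $\varepsilon$. We have $s^2/(1+8\theta s^2)\le1-2\theta$ and $\kappa/2+\beta\le\theta/8$. Since $f\in W$, the left side of (11) is at most

$$e^{8\theta C_2D+x}\int\exp\Big\{-\frac\theta2\|P_W(z-f)\|^2+\frac\theta8\|P_{W^\perp}z\|^2\Big\}\mu_{J,v}(dz).$$

The flat component contributes $\theta^{-p/2}$. By Cauchy–Schwarz and (13), the Gaussian component contributes at most $\det(I+\theta K_1)^{-1/4}e^{D/(2M)}$. By (12) and Lemma 2, the whole expression is at most

$$C\exp\{x+D/(8C_1)-\Lambda_J(\theta v)/4\}\le Cn\exp\{x-\Lambda_J(\theta v)/8\}.$$

These two displays omit the constant factor $e^{\beta\Lambda_J(v)}$ of (11). It is absorbed by the last exponential, since $\Lambda_J(\theta v)\ge\theta\Lambda_J(v)$ by concavity. □

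For the last two lemmas, let $n^{-A}\le\eta\le\bar\eta\le n$, let $\ell$ be as in Theorem 2, and put

$$L=(2p+90)\log n,\qquad T=n^{A+3}.$$

Let $\varphi$ be the $N(0,1/\eta)$ density. A path $u$ is *admissible* if all its values lie in $[-T,L]$. Its *truncation* $\tilde v$ has entries $e^{u_k}1\{u_k>-L\}$.

**Lemma 4** *Let $u_1,\dots,u_j$, $j\le n$, be a walk with increment density $\varphi$, started at $u_0=x$.*

(a) *Put $\nu_x(\cdot)=P((u_1,\dots,u_j)\text{ is admissible},\ \tilde v\in\cdot)$. There is a finite measure $\nu$, not depending on $x$, such that $\nu(\{0\})\ge n^{-C}$, $\nu_x\le n^C\nu$ for all $x$, and $\nu_x\ge e^{-C\ell}\nu$ for $|x|\le L$.*

(b) *Let $|x|\le L$ and $\mathcal S\subset\{1,\dots,j\}$. With probability at least $e^{-C(|\mathcal S|+1)\ell}$, the walk lies in $[L-1,L]$ on $\mathcal S$ and in $[-T,-L]$ elsewhere.*

*Proof* Let $\Delta=[-L-n^{-2},-L]$. From any point of $\Delta$ and for any $i\le n$,

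$$P(\text{the walk stays in }[-T,-L]\text{ for }i\text{ steps and ends in }\Delta)\ge n^{-C}.\tag{14}$$

Indeed, it ends in $\Delta$ with probability at least $n^{-C}$. Given the endpoint, the increments are exchangeable, and some cyclic shift of them keeps the path weakly below its chord. The path therefore stays at or below $-L$ with conditional probability at least $1/n$. It reaches $-T$ with probability at most $e^{-n}$.

From any point of $[-L-1,L]$, a single step lands in $\Delta$ with probability at least $e^{-C\ell}$, and the same holds for $[L-1,L]$. Applying (14) to each run of sites outside $\mathcal S$ proves (b).

For (a), let $\nu^x$ be defined like $\nu_x$, but conditionally on $u_1=x$. Put $\nu=\int_{-L-n^{-2}}^L\nu^x\,dx$. Since $\nu_x=\int\varphi(x'-x)\nu^{x'}dx'$, the lower bound on $\nu_x$ follows, and (14) gives the bound on $\nu(\{0\})$. The part of this integral with $x'>-L$ is at most $\sqrt n\,\nu$. It remains to show that

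$$\nu^{x'}\le n^C\nu^{x''}\qquad\text{for }x'\le-L,\ x''\in\Delta,$$

because averaging over $x''$ then gives $\nu^{x'}\le n^{C+2}\nu$.

The truncation is determined by the first index $i$ with $u_i>-L$, the value $a=u_i\le L$, and the subsequent path. From $x'$, the density of $(i,a)$ is at most $\varphi(a+L)$. From $x''$, by (14), its density along admissible paths is at least

$$n^{-C}\varphi(a+L+n^{-2})\ge\tfrac12n^{-C}\varphi(a+L).$$

The continuation has the same law in both cases. The event that there is no such $i$ has mass at most 1 from $x'$ and at least $n^{-C}$ from $x''$. □

**Lemma 5** *Use Prior I, condition on $\eta$ and on $\sigma=1$, and suppose $\|y\|^2\le9n^3$. With posterior probability at least $1-2n^{-7}$, both $\|y-z\|^2+\|\omega\|^2\le10n^3$ and $\max_ku_k\le L$.*

*Proof* Given $u$, the quadratic $\|y-z\|^2+\|\omega\|^2$ equals its minimum, which is at most $\|y\|^2$, plus a $\chi_n^2$ variable. This gives the first claim, outside probability $e^{-n}$. On that event, $a_k=\nabla^pz_k$ satisfies $|a_k|\le n^2$.

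Let $\rho$ be the Cauchy density and $\bar u$ the mean of $u$. Given such a $z$, the density of $u$ is proportional to $e^{-U}$, where

$$U=\frac\eta2\sum_k(u_k-u_{k-1})^2-\log\rho(\bar u)+\frac12\sum_k(u_k+a_k^2e^{-u_k}).$$

Almost surely no $a_k$ is zero, so this density decays at least exponentially. Put $L_0=\log(2n^4)$ and $\psi(t)=\min\{M',(e^{(t-L_0)/10}-1)_+\}$. Integration by parts gives

$$\sum_kE\psi'(u_k)=\sum_kE[\psi(u_k)\,\partial_kU].$$

The first term of $U$ contributes a nonnegative amount to the right side, because $\psi$ is nondecreasing. Where $\psi(u_k)>0$, the other terms have derivative at least $1/4-1/m\ge1/5$. Since $\psi'\le(\psi+1)/10$, we obtain $\sum_kE\psi(u_k)\le m$. Let $M'\to\infty$ and apply Markov's inequality, using $L-L_0\ge85\log n$. □

### A.1 Proof of Theorem 1

A star denotes projection on $\mathcal P_{[n]}^\perp$, and $\varepsilon=y-f$. Let $Q_{\sigma,v}=N(0,\sigma^2(I+K(v)))$ on that space, and let $Q_\sigma$ be its mixture over $\pi(\cdot\mid\sigma)$. Write $q_\sigma$ for the density of $Q_\sigma$ and $q^0$ for the true density of $y_*$. We use the unnormalized posterior

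$$e^{\|\varepsilon_*\|^2/2}\,\sigma^{-m}e^{-\|y-z\|^2/(2\sigma^2)}\,\mu_v(d(z/\sigma))\,\pi(dv\mid\sigma)\,d\sigma/\sigma,$$

whose $\sigma$-marginal is $(q_\sigma/q^0)(y_*)\,d\sigma/\sigma$. Its total mass is almost surely finite. For Prior II this is the propriety result of Yue et al. (2012, Theorem 1). Otherwise it follows from $\int Q_\sigma(a\le\|y_*\|\le b)\,d\sigma/\sigma=\log(b/a)$.

*The denominator.* For $1\le\sigma\le1+1/n$ and $d=\sigma\zeta_*-f_*$,

$$\frac{q_\sigma}{q^0}(y_*)\ge e^{-1}E_{v,\zeta}\exp\Big\{\frac{\langle\varepsilon,d\rangle}{\sigma^2}-\frac{\|d\|^2}{2\sigma^2}\Big\}.$$

By (10), $E_{v,\zeta}e^{-\|d\|^2/(2\sigma^2)}=e^{-R_\sigma(f)}$. Tilt the law of $(v,\zeta)$ by this weight. Under the tilted law, $e^{\|d\|^2/(2\sigma^2)}$ has mean $e^{R_\sigma(f)}$, so $E\|d\|^2\le2\sigma^2r$.

Jensen's inequality, for the tilted law and then for $\sigma$, bounds the total mass below by $cn^{-1}e^{-r+\langle\varepsilon,a\rangle}$. Here $a$ is nonrandom and $\|a\|^2\le2r$. The total mass is therefore at least $ce^{-4r}$, outside probability $e^{-r}$.

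*The range $\sigma\in S$.* With $t=\|\varepsilon_*\|^2/m$,

$$\sup_\sigma\sigma^{-m}e^{\|\varepsilon_*\|^2/2-\|\varepsilon\|^2/(2\sigma^2)}\le e^{m(t-1-\log t)/2}.$$

By Chernoff's bounds, this is at most $e^r$ outside probability $2e^{-r}$. Apply Lemma 3 to $f/\sigma$ and $\varepsilon/\sigma$ with $x=r$. The event $G$ is the same for all $\sigma\in S$. On these events, the expected unnormalized mass of

$$\{\sigma\in S\}\cap\big(\{\|z-f\|^2+\Lambda(v)>C'r\}\cup\mathcal E\big)$$

is at most $Ce^{3r}\{e^{-\beta C'r/4}+\sup_{\sigma\in S}\pi(\mathcal E\mid\sigma)\}$. Dividing by the denominator proves (a) and (b) within $S$.

*The range $\sigma\notin S$.* For a small constant $\epsilon>0$, let $G'$ be the event that

$$(1-\epsilon)m\le\|y_*-f_*\|^2\le2m,\qquad\|P_W(y_*-f_*)\|^2\le C_2D+4\epsilon n\quad\text{for all trees}.$$

Its true probability is at least $1-Ce^{-cn}$. The expected unnormalized mass of $\{\sigma\notin S\}$ on $G'$ is $\int_{S^c}Q_\sigma(G')\,d\sigma/\sigma$. It suffices to bound this by $Ce^{-cn}$, since we may then require $r/n$ to be small.

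For $\sigma>2$, Anderson's inequality and Chernoff's bound give

$$Q_{\sigma,v}(G')\le P(\chi_m^2\le2m/\sigma^2)\le(2\sigma^{-2}e^{1-2/\sigma^2})^{m/2},$$

and the integral of this bound is at most $Ce^{-cn}$.

For $\sigma^2<1/(1+\kappa)$, take the tree and the space $W$ that the proof of Lemma 3 assigns to the variances $\sigma^2v$. Markov's inequality for $e^{-\theta\|P_W(y_*-f_*)\|^2}$, with (12) and Lemma 2, gives

$$Q_{\sigma,v}(G')\le\sqrt n\,\exp\{\epsilon n-D/(4C_1)\}.$$

This is exponentially small if $D\ge8C_1\epsilon n$.

If $D$ is smaller, $G'$ implies $\|P_{W^\perp}y_*\|^2\ge(1-C\epsilon)n$. Under $Q_{\sigma,v}$, however, (13) and a chi-square bound show that

$$\|P_{W^\perp}y_*\|\le\sqrt{8\epsilon n/\theta}+\sqrt{n(1+\kappa/2)/(1+\kappa)}$$

outside exponentially small probability. For small $\epsilon$, the two bounds are incompatible. Thus $Q_{\sigma,v}(G')\le Ce^{-cn}$ in both cases.

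It remains to integrate near $\sigma=0$. On $G'$ we have $1\le\|y_*\|\le n^2$, the lower bound coming from the one-leaf tree.

Suppose $\pi$ does not depend on $\sigma$. With $\lambda^2=\operatorname{tr}(I+K(v))$, Markov's inequality and the density bound along the leading eigenvector give

$$Q_{\sigma,v}(G')\le\min\{\sigma^2\lambda^2,\ n^3/(\sigma\lambda)\}.$$

Hence $\int_0^\infty Q_{\sigma,v}(G')^{1/2}d\sigma/\sigma\le n^C$, uniformly in $v$.

For Prior II, let $\sigma\le1/n$. Outside prior probability $n^C\sqrt\sigma$, both $\xi_1$ and $\xi_2$ exceed $\sqrt\sigma$. Then $\eta\ge n$, $\operatorname{Var}\gamma_k\le1$, and the conditional mean of $\|y_*\|^2$ is at most $n^C\sigma^{3/2}$. So $Q_\sigma(G')\le n^C\sqrt\sigma$, and $\int_0^1Q_\sigma(G')^{1/2}d\sigma/\sigma\le n^C$.

In either case, multiplying by the square root of the uniform bound $Ce^{-cn}$ completes the proof. □

### A.2 Proof of Theorem 2

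Since $\ell\le O_{[n]}(f,\ell)\le cn$, we have $\bar\eta\le n$. Given $\eta$, the prior $\pi_\eta$ of $u$ has density $\rho(\bar u)\prod_k\varphi(u_k-u_{k-1})$. On admissible paths, $n^{-C}\le\rho(\bar u)\le1$.

Let $J_-$ and $J_+$ be the parts of $[n]$ to the left and right of $J$. By adding at most $3p$ points to $J$, we may assume that $|J|>p$ and that each of $J_\pm$ is empty or has more than $p$ points. This multiplies $O_J$ by at most $3p+1$. Factors belonging to an empty block are omitted below. The at most $2p$ sites of $[n]^\circ$ outside $J_-^\circ\cup J^\circ\cup J_+^\circ$ are called *cut sites*.

Let $g$ attain $O_J(f,\ell)$, and put $N=N(g)$. Comparison with $g=0$ gives $\|f-g\|_J\le\|f\|_J$, so $|\nabla^pg_k|\le Cn^{3/2}$. Let $\mathcal S$ consist of the cut sites, the first site $k_0$ of $J^\circ$, and the sites of $J^\circ$ where $\nabla^pg_k\ne0$. Then $|\mathcal S|\le CN$. Define

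$$\mathcal U=\{u:\ u_k\in[L-1,L]\text{ on }\mathcal S,\ \ u_k\in[-T,-L]\text{ on }J^\circ\setminus\mathcal S\}.$$

*Step 1: global restrictions.* First take $J=[n]$. Lemma 4(b) gives $\pi_\eta(\mathcal U)\ge e^{-CN\ell}$ for $\eta\in[n^{-A},\bar\eta]$. On $\mathcal U$, $K(v)$ is the sum of a matrix of rank at most $CN$ and norm at most $n^C$, and a nonnegative definite matrix of trace at most 1. Thus $\Lambda(v)\le CN\log n$. The penalty of $g$ in (4) is at most $CN$, so $R(f)\le CO_{[n]}(f,\ell)$.

Apply Theorem 1 with $r$ a small multiple of $n$. Outside expected posterior probability $Ce^{-cn}$, we have $\sigma\in S$, $\eta\in[n^{-A},\bar\eta]$, and all increments of $u$ at most $n^{A+1}$ in absolute value. We may also assume $\max_i|y_i|\le2n$.

Until Step 5, condition on such $\sigma$ and $\eta$, and divide $y,z,f,g$ by $\sigma$. Lemma 5 then applies. Let $\mathcal G$ be the event that its conclusions and the increment bound hold. On $\mathcal G$, the path belongs to

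$$\mathcal A=\{u:\ u\text{ is admissible or }\tilde v=0\}.$$

*Step 2: removing small variances.* Write $z=\tilde z+e$, where $e$ collects the terms of $\zeta$ with $u_k\le-L$. Its covariance $\Gamma$ has trace at most $n^{-90}$. On $\mathcal G$, therefore, $\|e\|\le1$ and $\|y-\tilde z\|^2\le n^4$. Integrating out $e$ gives the likelihood

$$\det(I+\Gamma)^{-1/2}\exp\{-(y-\tilde z)'(I+\Gamma)^{-1}(y-\tilde z)/2\}.$$

This is always at least $\frac12e^{-\|y-\tilde z\|^2/2}$, and is at most $2e^{-\|y-\tilde z\|^2/2}$ when $\|y-\tilde z\|^2\le n^4$. With $\mathcal B_t=\{z:\|z-f\|_J>t\}$, we obtain

$$\Pi(\mathcal B_{t+2}\cap\mathcal G\mid y,\sigma,\eta)\le\frac{4\int_{\mathcal A}Z(\tilde v;\mathcal B_{t+1})\,d\pi_\eta}{\int Z(\tilde v)\,d\pi_\eta}.\tag{15}$$

*Step 3: separating the Gaussian integrals.* For every $v$,

$$Z(v;\mathcal B_{t+1})\le CZ_{J_-}(v)\,Z_J(v;\mathcal B_t)\,Z_{J_+}(v).\tag{16}$$

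To see this, let $\mathcal P'$ be the piecewise polynomials on the three blocks. It contains $b_k$ for every cut site $k$. Up to a constant, the product of the three block measures is therefore $\mu_v$ convolved with Lebesgue measure on $\mathcal P'\ominus\mathcal P_{[n]}$, a space of dimension at most $2p$. If $z\in\mathcal B_{t+1}$ and $q$ lies in its unit ball, then $z+q\in\mathcal B_t$. By symmetry,

$$\int_{\|q\|\le1}e^{-\|y-z-q\|^2/2}dq=e^{-\|y-z\|^2/2}\int_{\|q\|\le1}e^{-\|q\|^2/2}\cosh\langle y-z,q\rangle\,dq\ge ce^{-\|y-z\|^2/2}.$$

This proves (16).

Conversely, if all $v_k\le e^L$ and $v_k\ge e^{L-1}$ at the cut sites, then

$$Z(v)\ge n^{-C}Z_{J_-}(v)\,Z_J(v)\,Z_{J_+}(v).\tag{17}$$

Indeed, by Fischer's inequality, $\Lambda(v)$ exceeds the sum of its three block versions by at most $2p\log(1+n^{2p}e^L)$. Concatenate the three minimizers in (10). The result has norm at most $2\|y\|$, so its penalty at the cut sites is at most 1. Now (17) follows from (10).

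*Step 4: separating the random walk.* Replace $\rho(\bar u)$ by its upper or lower bound. The path is then generated by drawing $u_{k_0}$ from Lebesgue measure and running independent walks in both directions. Let $\nu_\pm$ be the measures of Lemma 4(a) for the outward walks on $J_\pm^\circ$. Let $\pi_{J,\eta}$ be the law of the truncated walk on $J^\circ$ when $u_{k_0}$ is uniform on $[-T,L]$.

Condition on the values at the cut sites and on $J^\circ$. By Lemma 4(a), the law of the three blocks of $\tilde v$, restricted to admissible paths, is at most

$$n^C\,\nu_-\otimes\pi_{J,\eta}\otimes\nu_+.$$

The product measure gives mass at least $n^{-C}$ to zero, so the same bound holds on $\mathcal A$ after increasing $C$. Put $X_\pm=\int Z_{J_\pm}d\nu_\pm\in(0,\infty)$. By (16), the numerator of (15) is at most

$$n^CX_-X_+\int Z_J(v;\mathcal B_t)\,\pi_{J,\eta}(dv).$$

In the denominator, keep only admissible paths in $\mathcal U$. For these, (10) gives $Z_J(\tilde v)\ge\exp\{-\|y-g\|_J^2/2-CN\log n\}$. By (17) and both parts of Lemma 4, the denominator is at least

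$$X_-X_+\exp\{-\|y-g\|_J^2/2-CN\ell\}.$$

The factors $X_\pm$, which contain all the data outside $J$, cancel.

To remove the dependence on $\eta$, note that $\pi_{J,\eta}\le e^{1/2}\pi_{J,\eta'}$ whenever $\eta'\le\eta\le(1+1/n)\eta'$. Let $\pi_J$ be the average of $\pi_{J,\eta'}$ over a geometric grid of ratio $1+1/n$ covering $[n^{-A},n]$. Then $\pi_{J,\eta}\le n^C\pi_J$. Uniformly in $\eta$, we conclude that

$$\Pi(\mathcal B_{t+2}\cap\mathcal G\mid y,\sigma,\eta)\le e^{CN\ell+\|y-g\|_J^2/2}\int Z_J(v;\mathcal B_t)\,\pi_J(dv).\tag{18}$$

*Step 5: averaging.* For fixed $\sigma\in S$, the rescaled noise $\varepsilon$ has variance at most $1+\kappa$. On $J$,

$$\tfrac12\|y-g\|^2-\tfrac12\|y-z\|^2=\langle\varepsilon,f-g\rangle+\tfrac12\|f-g\|^2+\langle\varepsilon,z-f\rangle-\tfrac12\|z-f\|^2.$$

Take $x=9\log n$. Outside probability $2n^{-9}$, the event $G$ of Lemma 3 holds and $\langle\varepsilon,f-g\rangle\le\|f-g\|_J^2+x$. On these events, Lemma 3 bounds the expectation of the right side of (18) by $\exp\{CO_J(f,\ell)-\beta t^2\}$. This is at most $n^{-9}$ when $t^2$ is a large multiple of $O_J(f,\ell)$. So the right side of (18), truncated at 1, has expectation at most $3n^{-9}$.

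Given $(u,\eta,y)$, the variable $\sigma^{-2}$ is a multiple of a $\chi_m^2$ variable. The posterior density of $\log\sigma$ is therefore at most $C\sqrt n$, for every $y$. Integrating over $S$, summing over at most $n^2$ intervals, and adding the exceptional probabilities proves (6).

For the posterior mean, return to the original scale. We have $E(\|z-y\|^2\mid y,u,\sigma)\le\|y\|^2+n\sigma^2$ and $E(\sigma^2\mid y,u)\le\|y\|^2/(m-2)$. With probability at least $1-C/n$, it follows that $E(\|z-f\|^2\mid y)\le Cn^3$, and the event in (6) has posterior probability at most $n^{-4}$. By Cauchy–Schwarz, that event contributes a vector of squared norm at most $C/n$ to $E(z-f\mid y)$. Convexity handles its complement. □

### A.3 Proof of Theorem 3

Put $N=\lfloor n/h\rfloor$ and $B=\lfloor N/w\rfloor$. Call the first $N$ consecutive blocks of length $h$ the *periods*. For $j\le B$, let $J_j$ consist of the first $w$ points of period $j$. For a large constant $M_0$, define

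$$f^0_i=\sqrt{M_0/h}\,\sin(2\pi i/h),$$

and obtain $f$ by adding 1 on the second half of every $J_j$. For large $h$ we have $\|f^0\|_{J_j}^2\le1$, so $O_{J_j}(f,1)\le3$. The stated bounds on $f$ also hold once $M_0$ is fixed. Until then, constants do not depend on $M_0$.

*Step 1: global bounds.* If $\eta\ge h$, then $\max_k|\gamma_k|\le1/2$ with probability at least $e^{-Cn/h}$. This follows from the probability that Brownian motion stays in $[-1/4,1/4]$ up to time $n/h$. By (7), with prior probability at least $e^{-CN}$, every $v_k$ is within a factor $e$ of $M_0h^{-2p}$.

For such $v$, Lemma 1(c) gives $\Lambda(v)\le CN\sqrt{M_0}$. The penalty of $f^0$ is at most $CN$, and $\|f-f^0\|^2\le N$. Theorem 1 therefore applies with $r=CN\sqrt{M_0}=o(n)$. With expected posterior probability tending to one,

$$\sigma\in S,\qquad\|z-f^0\|^2+\Lambda(v)\le CN\sqrt{M_0},\qquad\|\omega\|^2\le Cn.\tag{19}$$

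The last bound holds because, given $(u,\sigma)$, $\|\omega\|^2$ is at most $\|y\|^2/\sigma^2$ plus a $\chi_n^2$ variable.

*Step 2: the sine wave makes η large.* Call a period $I$ *live* if $|\max_{I^\circ}u_k|\le(2p+2)\log h$. We claim that (19) makes at least $3N/4$ periods live.

Every period has $d_I(f^0)^2\ge cM_0$. So $d_I(z)<1$ on at most $CN/\sqrt{M_0}$ periods. Fix $M_0$ so that this is at most $N/20$. On all but another $N/20$ periods, $\sum_{I^\circ}\omega_k^2\le Ch$. On the rest, (9) gives $\max_{I^\circ}v_k\ge ch^{-2p-1}$. By Lemma 1(a,b), only $O(N/\log h)$ periods have $\max_{I^\circ}v_k>h$. This proves the claim.

Group the periods into disjoint consecutive triples. At least $N/13$ triples then have both outer periods live. In such a triple, the two outer maxima of $u$ differ by at most $C\log h$.

Now consider the prior given $\eta\le h^{3/4}$. This difference depends only on increments within the triple. It is the sum of the increments across the middle period, which is normal with variance $h/\eta\ge h^{1/4}$, and an independent term. Its absolute value is therefore at most $C\log h$ with probability at most $h^{-1/10}$, independently over triples. Hence

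$$\pi\big(\eta\le h^{3/4},\text{ at least }3N/4\text{ periods are live}\mid\sigma\big)\le2^Nh^{-N/130}\le e^{-Cr}.$$

By Theorem 1(b), $\eta>h^{3/4}$ with expected posterior probability tending to one.

*Step 3: large η hides the steps.* For $j\le B$, let $I_j\supset J_j$ consist of the first $\lfloor h^{2/3}\rfloor$ points of period $j$. Call $j$ *rough* if $u$ oscillates by more than 1 on $I_j^\circ$. Given $\eta>h^{3/4}$, these events are independent under the prior, each with probability at most $2\exp(-h^{1/12}/8)$. The probability of at least $B/10$ rough indices is at most $4^B\exp(-Bh^{1/12}/80)$. Since $Bh^{1/12}/N\to\infty$, Theorem 1(b) excludes this event too.

By (19), all but $B/10$ indices satisfy $\sum_{J_j^\circ}\omega_k^2\le Chw$. Also $d_{J_j}(f)^2\ge c_1w$ for a constant $c_1>0$. Call $j$ *resolved* if $\|z-f\|_{J_j}^2\le c_1w/4$. Then $d_{J_j}(z)^2\ge c_1w/4$.

Suppose more than half of the indices are resolved. At least $3B/10$ of them are not rough and satisfy the bound on $\omega$. For each of these, (9) gives $\max_{J_j^\circ}v_k\ge c/(hw^{2p})$, and hence

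$$\min_{I_j^\circ}v_k\ge c/(hw^{2p}).$$

The interval $I_j$ contains at least $ch^{1/6}/w$ disjoint intervals of length $\lceil h^{1/2}w\rceil$. By Lemma 1(b), each has $\Lambda_I\ge c$. Lemma 1(a) now gives

$$\Lambda(v)\ge cBh^{1/6}/w\ge cNh^{1/78},$$

which contradicts (19) for large $h$. At least half of the indices are therefore unresolved.

Finally, consider Prior II with $h=\lfloor\sqrt n\rfloor$. The event $\{|\log\xi_1-t|\le1/2,\ \xi_2\ge1\}$ has probability at least $n^{-C}$. On it, $\eta\ge ch^{3/2}\ge h$. This verifies (7). □

### A.4 Proof of Theorem 4

Assume (8) and fix $\delta$. Take $A=\max(1,2/a)$ and $\bar\eta=n^{\delta/2}$. The two tail conditions give $H([n^{-A},\bar\eta])\ge1-e^{-n}$ for large $n$. Since $\ell=o(n^\delta)$ and $O_J(f,\ell)\le\ell\,O_J(f,1)$, every signal in the definition has $O_{[n]}(f,\ell)=o(n)$, uniformly. Theorem 2 then gives spatial adaptivity.

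If (8) fails, there is an integer $\alpha\ge1$ such that $H([h,\infty))\ge\exp(-h^\alpha)$ for infinitely many integers $h$. Take $n=h^{\alpha+1}$. The Cauchy prior contributes a factor of at least $c/\log^2h$ to (7), so (7) holds for large $h$. The signals of Theorem 3 have $O_{[n]}(f,1)\le Cn^{1-1/(\alpha+1)}$. On some interval, the posterior error exceeds the oracle by a factor of at least $cn^{1/(13(\alpha+1))}$. The definition therefore fails for $\delta<1/(13(\alpha+1))$. For Prior II, the same argument with $h=\lfloor\sqrt n\rfloor$ shows that it fails for $\delta<1/26$. □
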